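# The Range of the Partition Sums of Covers of Log-Supermodular Factor Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ruozzi's inequality bounds the partition sum of every finite cover of a binary log-supermodular factor graph. Vontobel reproved it for double covers when all function nodes other than equality nodes have degree at most three. We determine how far these results can be improved. For any finite family of covers specified by labeling the edges with group elements, Ruozzi's inequality, applied also to intermediate covers, is the only constraint: every list of positive values that satisfies it strictly is attained exactly. This uses a function node of large degree, but degree four suffices up to a factor depending only on the family. For Vontobel's class we find all linear inequalities among double covers. Finally, the best constant in Ruozzi's inequality over the non-trivial connected covers of a given factor graph is uncomputable, even for zero-field Ising ferromagnets.

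## I. Introduction

Let $\mathsf N$ be a normal factor graph (NFG) with partition sum $Z(\mathsf N)$. The finite covers of $\mathsf N$ describe the Bethe approximation of $Z(\mathsf N)$. Namely, by [2],
$$
Z_{\rm B}(\mathsf N)=\limsup_{M\to\infty}Z_{{\rm B},M}(\mathsf N),\qquad Z_{{\rm B},M}(\mathsf N)\triangleq\big\langle Z(\tilde{\mathsf N})\big\rangle^{1/M},
$$
with the average taken over all $M$-covers $\tilde{\mathsf N}$. For binary log-supermodular NFGs, Ruozzi [3] proved
$$
Z(\tilde{\mathsf N})\le Z(\mathsf N)^M. \tag{1}
$$

Vontobel [1] gave another proof for $M=2$, assuming that all function nodes other than equality nodes have degree two or three. He asked for an extension to all binary log-supermodular NFGs. Since (1) is known, the question concerns his method, which writes $Z(\mathsf N)^2$ as a sum of non-negative terms and obtains every double cover by changing signs. This says more than (1). If $Z_s$ is the partition sum of the double cover that crosses the edge set $s$, and $+$ is symmetric difference, it gives
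$$
Z_s+Z_t\le Z(\mathsf N)^2+Z_{s+t}. \tag{2}
$$

We ask which relations of this kind hold, and prove the following.

- Among finitely many covers specified by edge labels, (1) is the only constraint valid for all binary log-supermodular NFGs, up to taking closures (Theorem 3).
- Inequality (2) fails for function nodes of degree four, so the sign argument of [1] does not extend to them (Example 5). Degree four also excludes any new multiplicative inequality (Theorem 8).
- For the class in [1], the valid linear inequalities among double covers have a complete description. They go beyond those implied by the sign argument (Theorem 9).
- For a given NFG in that class, the best constant in (1) over connected covers with $M\ge2$ is uncomputable (Theorem 11).

### A. Overview

Section II fixes notation and discusses earlier work. Section III constructs NFGs whose covers have prescribed partition sums. Section IV treats function nodes of small degree, and Section V treats the best constant for a given NFG. Section VI lists open problems.

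## II. Labeled NFGs and Their Covers

Our NFGs have no half edges, but may have self-loops and parallel edges. Edge variables are binary unless stated otherwise. An NFG is log-supermodular if every local function is non-negative and satisfies $f(a)f(b)\le f(a\wedge b)f(a\vee b)$. Products and restrictions preserve this property. A function $e^h$ has it if and only if all mixed second differences $h_{11}+h_{00}-h_{01}-h_{10}$ in two distinct arguments are non-negative [4].

Let $\mathcal V$ be the class of binary log-supermodular NFGs in which every function node other than an equality node has degree at most three. This is the class of [1], with nodes of degree one admitted.

We specify covers by voltage assignments [5]. Let $\Gamma$ be a group. In a *labeled* NFG, each edge $e$ has an orientation and a label $w_e\in\Gamma$. Let $\Omega$ be a finite non-empty set on which $\Gamma$ acts from the right. The $|\Omega|$-cover $\mathsf N[\Omega]$ has function nodes $(v,m)$, $m\in\Omega$. An edge $e$ from $u$ to $v$ lifts to the edges from $(u,m)$ to $(v,mw_e)$. We write $Z_\Omega\triangleq Z(\mathsf N[\Omega])$ and let $H_m\subseteq\Gamma$ be the stabilizer of $m$. Every cover arises in this way if $\Gamma$ is the free group on the edges.

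**Example 1.** Let $\Gamma=\mathbb F_2^k$. For $s\in\mathbb F_2^k$, let $\Gamma$ act on $\Omega_s=\mathbb F_2$ by $mw=m+\langle s,w\rangle$, and put $Z_s\triangleq Z_{\Omega_s}$. Choosing the labels amounts to choosing $k$ arbitrary double covers and forming all their sums. Note that $Z_0=Z(\mathsf N)^2$.

For $\mathsf N\in\mathcal V$, the transform in [1] writes $Z_0$ as a sum of non-negative terms. Crossing an edge negates the terms in which that edge is in state $(1,0)$. Hence $s\mapsto Z_s$ is *positive definite*, i.e., a non-negative combination of characters $\chi$. Inequality (2) follows from $(1-\chi(s))(1-\chi(t))\ge0$.

For transitive $\Omega,\Omega'$, write $\Omega\succeq\Omega'$ if there is an equivariant map $\Omega\to\Omega'$. Equivalently, $H_m\subseteq H_{m'}$ for some $m\in\Omega$, $m'\in\Omega'$. In this case $\mathsf N[\Omega]$ is a cover of $\mathsf N[\Omega']$.

**Theorem 2 ([3]).** *Inequality (1) holds for every $M$-cover of a binary log-supermodular NFG. Consequently,*
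$$
Z_\Omega^{1/|\Omega|}\le Z_{\Omega'}^{1/|\Omega'|}\qquad\text{whenever }\Omega\succeq\Omega'. \tag{3}
$$

Later work compared $Z_{{\rm B},2}$ with $Z_{\rm B}$ [7], and refined (1) coefficientwise for independent sets of certain bipartite graphs [8]. Closest to Section IV is the paper of Bulatov *et al.* [6]. They showed, using the Fourier transform, that log-supermodular functions of arity three do not generate those of arity four. The threshold between three and four was thus found by them, as a statement about expressibility. An analogue of Theorem 8 for Rényi entropies is due to Linden, Mosonyi, and Winter [9]. We know of no earlier description of the joint range of the partition sums of covers.

## III. Prescribing the Partition Sums of Covers

Fix a group $\Gamma$ and a finite family $\mathcal C$ of pairwise non-isomorphic transitive finite $\Gamma$-sets. Transitivity is no restriction, because $Z_\Omega$ is multiplicative over orbits.

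Call $\zeta:\mathcal C\to\mathbb R_{>0}$ *admissible* if $\zeta(\Omega)\le\zeta(\Omega')$ whenever $\Omega\succeq\Omega'$. Call it *strictly admissible* if these inequalities are strict for $\Omega\ne\Omega'$. Every admissible $\zeta$ is a limit of the strictly admissible functions $(1-\varepsilon)^{|\Omega|}\zeta(\Omega)$.

**Theorem 3.** *For every strictly admissible $\zeta$ there is a labeled binary log-supermodular NFG with*
$$
Z_\Omega=\zeta(\Omega)^{|\Omega|}\qquad\text{for all }\Omega\in\mathcal C .
$$
*It can be taken to have a single, strictly positive, local function.*

Thus any closed condition on $(Z_\Omega)_{\Omega\in\mathcal C}$, linear or not, that holds for all labeled binary log-supermodular NFGs follows from (3). Bounds that also involve the size of the NFG are not excluded.

We use the following notation. Let $K_1,\dots,K_p$ be the distinct stabilizers of points of members of $\mathcal C$. Each belongs to exactly one member, so a function on $\mathcal C$ can be evaluated at $K_j$. Admissibility says that $K_i\subseteq K_j$ implies $\zeta(K_i)\le\zeta(K_j)$. Choose a finite non-empty $W\subseteq\Gamma$ that meets every non-empty set $K_i\setminus K_j$. Then
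$$
W\cap K_i\subseteq K_j\iff K_i\subseteq K_j. \tag{4}
$$

### A. A Function Node That Tests Its Self-Loops

Consider a function node with self-loops indexed by an ordered set $I$. Let $x_i,x_i'$ be its arguments at the two ends of loop $i$, and put
$$
d_i\triangleq x_i\oplus x_i',\qquad y_i\triangleq x_i+x_i'-1 .
$$

**Lemma 4.** *Let $\psi:\{0,1\}^I\to\mathbb R$ be non-decreasing, with $\max\psi-\min\psi\le\Lambda$, and let*
$$
h\triangleq-\psi(d)+\Lambda\sum_{i<j}y_iy_j .
$$
*Then $e^{\varepsilon h}$ is log-supermodular for every $\varepsilon\ge0$.*

*Proof.* The quadratic term is affine in $x_i+x_i'$. So the mixed second difference of $h$ in $x_i,x_i'$ is $2(\psi|_{d_i=1}-\psi|_{d_i=0})\ge0$.

For arguments from different loops, the quadratic term contributes $\Lambda$. The term $\psi(d)$ contributes a difference of two increments of $\psi$, each of which lies in $[0,\Lambda]$. The total is non-negative. ∎

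Adding a quadratic term to gain supermodularity is a familiar device (cf. [10]). What matters here is that the quadratic term never couples the two ends of one loop. Its mean therefore vanishes in every cover.

### B. Proof of Theorem 3

Let $\ell^*=-\log\zeta$. Choose $\delta>0$ such that $e^{-\ell}$ is admissible for every $\ell$ in the cube $B=\{\ell:\|\ell-\ell^*\|_\infty\le\delta\}$. Put $\Lambda=2\max_{\ell\in B}\|\ell\|_\infty$. For $\ell\in B$ and $S\subseteq W$, define
$$
\Psi_\ell(S)\triangleq\min\big(\{\ell(K_j):K_j\cap S=\emptyset\}\cup\{\max\ell\}\big).
$$
This is non-decreasing in $S$ and continuous in $\ell$. By (4), $K_j$ is disjoint from $W\setminus K_i$ exactly when $K_j\subseteq K_i$. Hence
$$
\Psi_\ell(W\setminus K_i)=\ell(K_i). \tag{5}
$$

Take $I=W\times\{1,\dots,r\}$ and give loop $(w,b)$ the label $w$. Apply Lemma 4 to
$$
\psi(d)\triangleq\Psi_\ell\big(\{w:d_{w,b}=1\text{ for some }b\}\big).
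$$
Let the NFG consist of $n$ disjoint copies of the node with local function $2^{-|I|}e^{h/n}$. The copies may be merged into one node by multiplying their local functions.

Fix $\Omega\in\mathcal C$. In the cover of one copy, regard the $|I||\Omega|$ edge variables as independent fair bits, and let $h_m$ be the value of $h$ at node $m$. Then
$$
\log Z_\Omega=n\log\mathbb E\exp\Big(\frac1n\sum_mh_m\Big)=\sum_m\mathbb E\,h_m+O(1/n).
$$
For fixed $r$, the error term is uniform in $\ell\in B$.

At node $m$, the $y_i$ are independent and have mean zero. If $w\in H_m$, then $d_{w,b}=0$ for all $b$. Otherwise $d_{w,1},\dots,d_{w,r}$ are independent fair bits. So the argument of $\Psi_\ell$ equals $W\setminus H_m$ with probability at least $1-|W|2^{-r}$. By (5),
$$
|\mathbb E\,h_m+\ell(\Omega)|\le\Lambda|W|2^{-r}.
$$

Define $\Phi(\ell)\triangleq(-|\Omega|^{-1}\log Z_\Omega)_{\Omega\in\mathcal C}$. Choosing first $r$ and then $n$ large, we obtain $\|\Phi(\ell)-\ell\|_\infty\le\delta$ on $B$. The continuous map $\ell\mapsto\ell^*+\ell-\Phi(\ell)$ therefore sends $B$ into itself. By Brouwer's theorem it has a fixed point, and there $\Phi(\ell)=\ell^*$. ∎

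### C. Consequences

In the setting of Example 1, Theorem 3 says that the $2^k-1$ ratios $Z_s/Z_0$, $s\ne0$, can be arbitrary numbers in $(0,1)$. The following example shows the effect at degree four.

**Example 5.** Lemma 4 applies to
$$
g(x,x',u,u')\triangleq-(x\oplus x')(u\oplus u')+(x+x'-1)(u+u'-1). \tag{6}
$$
Take one node $\frac14e^{\varepsilon g}$ whose two self-loops are labeled by the unit vectors of $\mathbb F_2^2$. Then $Z_{11}=1-\varepsilon/2+O(\varepsilon^2)$, and the other three $Z_s$ are $1+O(\varepsilon^2)$. For $n$ disjoint copies with $\varepsilon=n^{-2/3}$,
$$
(Z_{00},Z_{10},Z_{01},Z_{11})\to(1,1,1,0).
$$
So (2) fails by the largest possible margin. For these NFGs there is no expansion into non-negative terms in which each crossing multiplies each term by a fixed sign.

One may also fix the graph and enlarge the alphabets. Theorem 2 remains valid for alphabets $\{0,1\}^{n_e}$, as one sees by splitting each edge into parallel binary edges.

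**Corollary 6.** *Let $G$ be a finite connected graph with a cycle. Let $\mathcal C$ be a finite family of pairwise non-isomorphic connected finite covers of $G$, viewed as $\pi_1(G,o)$-sets. Every strictly admissible $\zeta$ is attained by a log-supermodular NFG on $G$ with alphabets $\{0,1\}^{n_e}$.*

*Proof.* Place the node from Theorem 3 at the base vertex $o$. Route each self-loop along a closed walk of positive length that represents its label. Each step of the walk adds one bit to the edge traversed. Consecutive bits are tied by an equality factor at their common vertex. In every cover of $G$, the lifts of this walk connect the same nodes as the lifts of the labeled loop. ∎

**Corollary 7.** *For log-supermodular NFGs with alphabets $\{0,1\}^{n_e}$ and $Z(\mathsf N)=1$, the vectors $(Z_{{\rm B},2},\dots,Z_{{\rm B},M_0})$ are dense in $[0,1]^{M_0-1}$.*

*Proof.* Fix $c_2,\dots,c_{M_0}\in(0,1)$ with minimum $c$. Let $G$ be one vertex with $k$ self-loops, and let $\mathcal C$ consist of its connected covers of degree at most $M_0$. Put $\zeta=1$ on $G$ itself. On covers of degree $M\ge2$, put $\zeta=c_M$ if the stabilizers are maximal subgroups, and $\zeta=c^M$ otherwise. This function is strictly admissible, so Corollary 6 applies.

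As $k\to\infty$, the permutations defining a random $M$-cover generate the symmetric group with probability tending to one. In that event the partition sum is $c_M^M$. In all cases it lies in $[0,1]$. Hence $Z_{{\rm B},M}\to c_M$. ∎

## IV. Function Nodes of Small Degree

### A. Multiplicative Inequalities

**Theorem 8.** *For every admissible $\zeta$ there is a labeled binary log-supermodular NFG, with all non-equality nodes of degree at most four, such that*
$$
\tfrac12\,\zeta(\Omega)\le Z_\Omega^{1/|\Omega|}\le2p\,\zeta(\Omega)\qquad\text{for all }\Omega\in\mathcal C .
$$
*If all $K_j$ are normal subgroups, as they are for double covers, the NFG can be chosen in $\mathcal V$.*

*Proof.* In this construction, all edges except self-loops carry the identity label. Take equality nodes $u_0,\dots,u_p$, and force $u_0=1$ and $u_p=0$ by nodes of degree one. Join $u_{j-1}$ to $u_j$ through the log-supermodular function with values $1,0,\zeta(K_j),1$ at $00,01,10,11$.

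A valid assignment of these variables in $\mathsf N[\Omega]$ is a map $\varphi:\Omega\to\{1,\dots,p\}$. Here $\varphi(m)=j$ means that $(u_{j-1},u_j)=(1,0)$ in sheet $m$. The weight of $\varphi$ is $\prod_m\zeta(K_{\varphi(m)})$.

Call $\varphi$ *good* if $K_{\varphi(m)}\subseteq H_m$ for all $m$. There are at most $p^{|\Omega|}$ good maps, each of weight at most $\zeta(\Omega)^{|\Omega|}$. The map $\varphi^*$ with $K_{\varphi^*(m)}=H_m$ has exactly this weight. It thus suffices to multiply the weights by factors $c_n(\varphi)$ whose limit as $n\to\infty$ is $1$ for $\varphi^*$, at most $1$ for good maps, and $0$ otherwise.

*Degree four.* For each $j$ and each $w\in W\cap K_j$, attach $n$ nodes $\frac12\exp(\varepsilon g(x,x',u_{j-1},u_j))$. Here $g$ is as in (6), $\varepsilon=n^{-2/3}$, and $x,x'$ are joined by a self-loop labeled $w$. Summing over the lifts of one such loop gives the factor
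$$
1-\tfrac\varepsilon2\,\big|\{m:\varphi(m)=j,\ mw\ne m\}\big|+O(\varepsilon^2).
$$
By (4), $c_n(\varphi)$ tends to $1$ for good maps and to $0$ otherwise.

*Normal stabilizers.* For each $j$, multiply the value $\zeta(K_j)$ by $2^{-n}$ and attach $n$ equality nodes. The variable $y$ of each is constrained to $u_{j-1}\ge y\ge u_j$ by two nodes of degree two. Each of these equality nodes has one self-loop labeled $w$ for every $w\in W\cap K_j$.

Given $\varphi$, the value $y_m$ is free if $\varphi(m)=j$ and forced otherwise. Hence $c_n(\varphi)=\prod_j\pi_j^n$, where $\pi_j$ is the probability that uniformly chosen free values give $y_m=y_{mw}$ for all $m$ and all $w\in W\cap K_j$. If $\varphi$ is not good, then some $\pi_j\le\frac12$ by (4). By normality $\varphi^*$ is constant, so all its $\pi_j$ equal $1$. ∎

Suppose that a product $\prod_\Omega Z_\Omega^{\alpha_\Omega/|\Omega|}$ with real exponents is bounded above on these NFGs. Applying the theorem to $\zeta^\lambda$ with $\lambda\to\infty$ gives $\prod_\Omega\zeta(\Omega)^{\alpha_\Omega}\le1$ for every admissible $\zeta$. So the bound follows from (3). In particular, [1, Theorem 5] implies every multiplicative inequality among double covers that is valid on $\mathcal V$.

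### B. Linear Inequalities for Double Covers

**Theorem 9.** *Let $c:\mathbb F_2^k\to\mathbb R$. The inequality $\sum_sc(s)Z_s\ge0$ holds for all $\mathbb F_2^k$-labeled NFGs in $\mathcal V$ if and only if $\sum_{s\in U}c(s)\ge0$ for every subspace $U\subseteq\mathbb F_2^k$.*

The proof uses an expansion in the manner of Fortuin and Kasteleyn [11].

**Lemma 10.** *Let $f$ be a log-supermodular function of $d\le3$ arguments, or a restriction of an equality indicator. Then $F(\tau)\triangleq f(\tau)f(\tau+\mathbf 1)$ is a non-negative combination of indicators of subspaces of $\mathbb F_2^d$.*

*Proof.* For a restriction of an equality indicator, $F$ is constant or is the indicator of $\{\mathbf0,\mathbf1\}$. For $d\le1$, $F$ is constant. For $d=2$,
$$
F=f_{01}f_{10}+(f_{00}f_{11}-f_{01}f_{10})[\tau_1=\tau_2].
$$

For $d=3$, let $q_0=F(000)$, $q_1=F(100)$, $q_2=F(010)$, $q_3=F(001)$. Order the arguments so that $q_1\le q_2,q_3$. Then
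$$
F=q_1+(q_2-q_1)[\tau_1=\tau_3]+(q_3-q_1)[\tau_1=\tau_2]+(q_0+q_1-q_2-q_3)[\tau_1=\tau_2=\tau_3].
$$
The last coefficient is non-negative by [1, Lemma 6]. Indeed, log-supermodularity gives $q_0\ge q_i$ and $q_0q_1\ge q_2q_3$. So either all $q_i$ vanish, or we may divide $q_0(q_0+q_1-q_2-q_3)\ge(q_0-q_2)(q_0-q_3)\ge0$ by $q_0$. ∎

*Proof of Theorem 9.* Classify the configurations of a double cover by the number $t_e\in\{0,1,2\}$ of ones on the two lifts of each edge $e$, and fix these numbers. At each end of an edge with $t_e=1$, let a bit record which copy of the incident node sees the one. The two bits of $e$ must sum to $\langle s,w_e\rangle$. The weight of the configuration is a product, over the function nodes, of functions $F$ as in Lemma 10.

Expand this product. Each term is a non-negative multiple of the number of solutions of a linear system over $\mathbb F_2$ whose right-hand side is linear in $s$. That number is constant for $s$ in some subspace and zero elsewhere. Hence $s\mapsto Z_s$ is a non-negative combination of indicators of subspaces, which proves sufficiency.

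Conversely, given $U$, take an equality node with self-loops labeled by a non-empty spanning set of $U^\perp$. Then $Z_s=4$ for $s\in U$ and $Z_s=2$ otherwise. For $n$ disjoint copies, $Z_s/Z_0$ tends to the indicator of $U$. ∎

For instance, since $r\le1+\binom r2$ for all integers $r\ge0$, any double covers $s_1,\dots,s_n$ of an NFG in $\mathcal V$ satisfy
$$
\sum_iZ_{s_i}\le Z_0+\sum_{i<j}Z_{s_i+s_j}. \tag{7}
$$
This does not follow from non-negativity and positive definiteness. On $\mathbb F_2^4$, take the function equal to $1$ at $0$, to $\frac13$ at the five vectors of weight at least three, and to $0$ elsewhere. These five vectors sum to zero, so every character equals $-1$ on at most four of them. The function is therefore positive definite, but it violates (7).

## V. The Best Constant for a Given NFG

For a connected NFG with a cycle and $Z(\mathsf N)>0$, define
$$
\kappa(\mathsf N)\triangleq\sup\big\{Z(\tilde{\mathsf N})^{1/M}/Z(\mathsf N):\ \tilde{\mathsf N}\text{ a connected }M\text{-cover},\ M\ge2\big\}.
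$$
For log-supermodular NFGs, (1) says that $\kappa(\mathsf N)\le1$.

**Theorem 11.** *No algorithm, given $\mathsf N$ and a rational $\eta>0$, computes $\kappa(\mathsf N)$ to within $\eta$. This holds even if every function node is an equality node or a degree-two node with matrix $\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)$.*

In particular, no computable function of $\mathsf N$ and $\eta$ bounds the degree of the covers needed to come within $\eta$ of $\kappa(\mathsf N)$.

Bridson and Wilton [14] proved that it is undecidable whether a finite 2-complex has a non-trivial connected finite cover. We need a quantitative gap, and obtain it from the subgroup tests of Bowen, Chapman, Lubotzky, and Vidick. Let $F(S)$ be the free group on $S$.

**Theorem 12 ([12, Sec. 7], [13]).** *From a Turing machine one can compute a finite set $S$, a finite set $W\subseteq F(S)$, a family $\mathcal D$ of subsets of $W$, and a rational $\lambda>0$ with the following property. Call a point $m$ of a finite $F(S)$-set rejected if $H_m\cap W\notin\mathcal D$. If the machine halts, there are finite $F(S)$-sets with an arbitrarily small fraction of rejected points. Otherwise this fraction is always at least $\lambda$.*

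In the language of [12], the sofic value of a test is $1$ in the first case and at most $1-\lambda$ in the second. We have merged the finitely many challenges of positive probability into their conjunction.

A subgroup test can demand that certain walks do not close. A weakly coupled ferromagnet only rewards closed walks, and it prefers covers that are nearly trivial. The next lemma overcomes both obstacles.

### A. From Subgroup Tests to Lists of Words

For a word $w$ acting on a finite set, let $\operatorname{supp}w$ be the set of points it moves, and let $\|w\|\triangleq|\operatorname{supp}w|$. This number is invariant under conjugation and inversion, and
$$
\|x\|+\|y\|\ge\|xy\|+|\operatorname{supp}x\cap\operatorname{supp}y|. \tag{8}
$$

**Lemma 13.** *From a Turing machine one can compute a finite set $T$, a finite list $\mathcal R$ of words in $F(T)$, and rationals $0<\theta_1<\theta_2<1$ such that $V\triangleq\sum_{r\in\mathcal R}\|r\|$ satisfies the following.*

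- *If the machine halts, some transitive finite $F(T)$-set $\Omega$ with $|\Omega|\ge2$ has $V\le\theta_1|\Omega|$.*
- *Otherwise, every finite $F(T)$-set has $V\ge\theta_2\big(V+\sum_{a\in T}\|a\|\big)$.*

*Proof.* Start from Theorem 12. We may assume $\mathcal D\ne\emptyset$. (Otherwise the machine does not halt, and $T=\mathcal R=\{a\}$ with $\theta_1=\frac14$, $\theta_2=\frac12$ will do.)

*Construction.* Add a generator $b_{P,c}$ for each $P\in\mathcal D$ and each color $c\in\{1,\dots,2|W|+1\}$. Let $J$ be the product of these generators in some order. Pair each $b=b_{P,c}$ with each of the words
$$
v=1,\qquad v=w\ \ (w\in P),\qquad v=wbw^{-1}\ \ (w\in W\setminus P).
$$
Let $q$ be the number of pairs $(b,v)$, and add a separate generator $z$ for each pair. Let $n$ be the total number of generators so far.

The list $\mathcal R_1$ consists of the words $a^{-1}JaJ^{-1}$ for $a\in S$ and, for each pair, the three words
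$$
b,\qquad b^{-1}Jv,\qquad z^{-1}Jz\,(Jv)^{-1}. \tag{9}
$$
Put $V_1\triangleq\sum_{r\in\mathcal R_1}\|r\|$.

Let $p\ge3$ be odd and let $L,k\ge1$. Add one last generator $\gamma$, and put
$$
J_i\triangleq\gamma^{-i(p-1)}J\gamma^{i(p-1)},\qquad r_0\triangleq\gamma^{-1}J_{k-1}\cdots J_1J_0 .
$$
Let $T$ be the set of all generators. The list $\mathcal R$ consists of $L$ copies of $\mathcal R_1$, the $n$ generators other than $\gamma$, and $r_0$. With $|w|$ the length of $w$, define
$$
\delta\triangleq\frac{\lambda}{1+\sum_{w\in W}|w|},\qquad
\theta_1\triangleq\frac{Lq(p+2)+np}{k(p-1)},\qquad
\theta_2\triangleq\frac{L(q+\delta)}{k+2L(q+\delta)} .
$$
The numbers $q,n,\delta$ do not depend on $p,L,k$. Choosing $p$ and $L$ large, and then $k$ large, gives $\theta_1<\theta_2$.

*The machine does not halt.* By (8), the norms of the three words in (9) sum to at least $\|J\|+|\operatorname{supp}b\cap\operatorname{supp}b^{-1}Jv|$. Hence $V_1\ge q\|J\|+Y$, where
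$$
Y\triangleq\sum_{(b,v)}|\operatorname{supp}b\cap\operatorname{supp}b^{-1}Jv|+\sum_{a\in S}\|a^{-1}JaJ^{-1}\| .
$$

Let $A=\operatorname{supp}J$. Each $m\in A$ is moved by some $b=b_{P,c}$. Suppose that $m$ lies in none of the intersections counted by $Y$. Then $b^{-1}J$ and $b^{-1}Jv$ fix $m$, so $v\in H_m$ for every $v$ paired with $b$. Thus $P\subseteq H_m$. For $w\in W\setminus P$ we have $wbw^{-1}\in H_m$ and $b\notin H_m$, so $w\notin H_m$. Therefore at most $Y$ points of $A$ are rejected.

For $a\in S$ we have $Aa=\operatorname{supp}(a^{-1}Ja)$, and so $|Aa\setminus A|\le Y$. Hence some permutation of $A$ agrees with $a$ at all but at most $Y$ points of $A$. Its inverse agrees with $a^{-1}$ to the same extent. These permutations make $A$ an $F(S)$-set, in which the action of $w$ has changed at no more than $|w|Y$ points.

This $F(S)$-set has at most $(1+\sum_{w\in W}|w|)Y$ rejected points. Theorem 12 gives $Y\ge\delta\|J\|$, which is trivial if $A$ is empty. Therefore $V\ge L(q+\delta)\|J\|$. Finally, $\|\gamma\|\le k\|J\|+\|r_0\|$, so
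$$
V+\sum_{a\in T}\|a\|\le2V+k\|J\|\le V/\theta_2 .
$$

*The machine halts.* Take an $F(S)$-set $\Omega_0$ in which at most a fraction $1/p$ of the points is rejected. Color it greedily with $2|W|+1$ colors so that $m$ and $mw$ have different colors whenever $w\in W$ and $mw\ne m$. Assign to $m$ the generator $b_{P,c}$, where $c$ is its color and $P=H_m\cap W$. If $m$ is rejected, choose $P\in\mathcal D$ arbitrarily instead.

Let
$$
\Omega=\Omega_0\times\{0,\dots,k(p-1)\},\qquad A=\Omega_0\times\{0,\dots,p-1\}.
$$
Let $\gamma$ add $1$ cyclically to the second coordinate. All other generators fix $\Omega\setminus A$. On $A$, the generators in $S$ act on the first coordinate. The generator $b$ applies the cycle $(0\ 1\ \cdots\ p-1)$ in the fibers over the points assigned to it.

Then $J$ applies this cycle in every fiber and commutes with $S$. Likewise $J_i$ cycles the interval from $i(p-1)$ to $(i+1)(p-1)$. Multiplying these cycles from left to right gives $J_{k-1}\cdots J_0=\gamma$, so $\|r_0\|=0$.

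Consider a pair $(b,v)$. If $m$ is assigned to $b$ and is not rejected, then $b^{-1}J$ and $v$ fix the fiber over $m$ pointwise. For $v=wbw^{-1}$ this uses the coloring. Hence
$$
\|b\|+\|b^{-1}Jv\|\le(1+1/p)|A| .
$$

Every cycle of $Jv$ on $A$ has length divisible by $p$. Indeed, for $v=1$ or $v=w$, each step adds $1$ modulo $p$ to the second coordinate. For $v=wbw^{-1}$, each fiber is rotated by one or two steps, and $p$ is odd.

Cutting the cycles into pieces of length $p$ changes $Jv$ at no more than $|A|/p$ points. The result equals $z^{-1}Jz$ for some permutation $z$ of $A$, which we take as the action of the generator $z$. The third word in (9) then has norm at most $|A|/p$.

Altogether, $V\le(Lq(1+2/p)+n)|A|\le\theta_1|\Omega|$. Since $V$ is additive over orbits, some orbit satisfies the same bound. That orbit has at least two points because $\gamma$ has no fixed point. ∎

### B. From Lists of Words to Triangles

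Let $\Delta(G)$ be the number of triangles of $G$. For an $M$-cover $\tilde G$, put $X\triangleq M\Delta(G)-\Delta(\tilde G)$. The translation between violated relators and faces that fail to lift is standard; see [15], [16].

**Lemma 14.** *From the output of Lemma 13 one can compute a connected simple graph $G$ with the following property. If the machine halts, some connected $M$-cover with $M\ge2$ has $X\le\theta_1M$. Otherwise all such covers have $X\ge\theta_2M$.*

*Proof.* Cyclically reduce the words in $\mathcal R$ and discard the trivial ones. This does not change $V$. Take one $4$-cycle for each $a\in T$, all sharing a single vertex $o$. Each $r\in\mathcal R$ traces a closed walk $v_0,\dots,v_{l-1}$ with $l\ge4$ and $v_i\ne v_{i+2}$, where indices are taken modulo $l$.

For each $r$, add new vertices $u_0,\dots,u_{l-1},u_*$ and join $u_i$ to $v_i$, $v_{i+1}$, $u_{i+1}$, and $u_*$. The triangles of the resulting graph $G$ are exactly
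$$
u_iv_iv_{i+1},\qquad u_iu_{i+1}v_{i+1},\qquad u_iu_{i+1}u_* .
$$
For each $r$, they triangulate a disc attached along its walk.

The fundamental group of the $1$-skeleton of a triangulated disc has a free basis consisting of one conjugate of each face boundary, whose product is the boundary of the disc. By van Kampen's theorem,
$$
\pi_1(G,o)=\big\langle\,T,\ \tau_{r,i}\ \big|\ \tau_{r,1}\cdots\tau_{r,d_r}=r,\ \ r\in\mathcal R\,\big\rangle ,
$$
with one generator $\tau_{r,i}$ per triangle.

Connected $M$-covers correspond to transitive actions of this group on $M$ points. The triangle belonging to $\tau_{r,i}$ has $M-\|\tau_{r,i}\|$ closed lifts, and all triangles of the cover arise in this way. Hence $X=\sum\|\tau_{r,i}\|\ge V$.

Every $F(T)$-set extends to an action with $X=V$: let $\tau_{r,1}$ act as $r$ and let the other $\tau_{r,i}$ act trivially. This settles the halting case.

In a transitive action with $M\ge2$, every point is moved by some generator. So if the machine does not halt, Lemma 13 gives
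$$
M\le X+\sum_{a\in T}\|a\|\le X+(\theta_2^{-1}-1)V\le X/\theta_2 .\qquad∎
$$

### C. Proof of Theorem 11

Let $G$ have $\nu$ vertices and maximum degree $D$. Put an equality node at each vertex, and replace each edge by a chain of $j$ nodes with matrix $\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)$. The $j$-th power of this matrix has entries $\frac12 3^j(1\pm t)$, where $t=3^{-j}$. Take $j$ so large that $Dt\le\frac12$.

Connected covers of this NFG $\mathsf N$ correspond to connected covers $\tilde G$ of $G$. The high-temperature expansion gives
$$
Z(\tilde{\mathsf N})=C^M\,\Xi(\tilde G),\qquad \Xi(\tilde G)\triangleq\sum_Ft^{|F|}.
$$
Here $C$ depends only on $\mathsf N$, and $F$ ranges over the edge sets of $\tilde G$ in which all degrees are even. We claim that
$$
\big|\log\Xi(\tilde G)-t^3\Delta(\tilde G)\big|\le2M\nu(Dt)^4 . \tag{10}
$$

For the upper bound, each $F$ is an edge-disjoint union of cycles. So $\Xi$ is at most the product of $1+t^{l}$ over all cycles, $l$ being the length. There are at most $M\nu D^l$ cycles of length $l$, and summing over $l\ge4$ gives the stated error.

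For the lower bound, order the triangles. Let $Q_i$ be the total weight of the sets of vertex-disjoint triangles among the first $i$, each triangle having weight $t^3$. Then $Q_0=1$ and $Q_i\le\Xi$. A triangle meets at most $2D^2$ others. The sets counted by $Q_{i-1}$ that contain a given triangle weigh at most $t^3Q_{i-1}$. Hence
$$
Q_i\ge Q_{i-1}\big(1+t^3(1-2D^2t^3)\big),\qquad\text{and so}\qquad \log\frac{Q_i}{Q_{i-1}}\ge t^3-3D^2t^6 .
$$
Since $\Delta(\tilde G)\le M\nu D^2/6$, this proves (10).

Applying (10) to $\tilde G$ and to $G$ yields
$$
\left|\log\frac{Z(\tilde{\mathsf N})^{1/M}}{Z(\mathsf N)}+t^3\frac XM\right|\le4\nu(Dt)^4 .
$$
Increase $j$ until $4\nu D^4t\le(\theta_2-\theta_1)/3$. By Lemma 14,
$$
\log\kappa(\mathsf N)\ge-t^3\,\frac{2\theta_1+\theta_2}3\ \text{ if the machine halts},\qquad
\log\kappa(\mathsf N)\le-t^3\,\frac{\theta_1+2\theta_2}3\ \text{ otherwise}.
$$
Both thresholds are computable, and the first exceeds the second. An algorithm approximating $\kappa$ would therefore decide the halting problem. ∎

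## VI. Conclusion and Outlook

For labeled covers of general binary log-supermodular NFGs, Ruozzi's inequality cannot be supplemented. The additional structure exposed in [1] belongs to function nodes of degree at most three, and Theorem 9 describes its linear part completely.

Three questions remain open. We do not know whether $Z_{{\rm B},M}$ is non-increasing in $M$ for binary log-supermodular NFGs, since Corollary 7 needs larger alphabets. We do not know whether Theorem 8 holds in $\mathcal V$ without normality. Finally, the non-linear inequalities among double covers in $\mathcal V$, other than the multiplicative ones, remain to be determined.
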